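# DISTANCE-PROFILE AND KERNEL CHANGE-POINT DETECTION IN NEAR-LINEAR TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distance-profile change-point detection (DPDCP) segments $n$ objects in a metric space by penalized least squares. Its algorithm reads all pairwise distances and takes order $n^3$ operations. We show that $n\,\mathrm{polylog}\,n$ operations and distance comparisons are enough. For every distance matrix and every fixed $\varepsilon>0$, our randomized algorithm minimizes the criterion to within $\varepsilon$ times the penalty. It keeps the oracle inequality of DPDCP with the same leading constant, and it recovers the number and locations of arbitrarily many changes under a standard signal condition. The same algorithm solves kernel change-point detection with a shift-invariant kernel, to the same accuracy, in near-linear time. With a penalty of $\lambda$ per segment, the number of distances required is $n/\lambda$ up to logarithmic factors. By contrast, exact minimization needs order $n^2$ distances, and Monte Carlo approximation with shared features needs order $n^2/\lambda$ evaluations.

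## 1 INTRODUCTION

Penalized least squares in a feature space is a general way to find changes in distribution. It underlies kernel change-point detection (KCP; Arlot et al., 2019) and the DPDCP procedure of Anonymous (2027), which is built on the distance profiles of Dubey et al. (2024). Both methods satisfy oracle inequalities, and both are expensive. KCP takes at least quadratic time. DPDCP takes cubic time and needs every pairwise distance, although a single distance between networks or distributions may itself be costly.

Several accelerations are known. Pruning (Killick et al., 2012) is quadratic in the worst case and presupposes cheap segment costs. Low-rank approximation (Celisse et al., 2018) is fast but changes the criterion. Histogram algorithms (Guha et al., 2006) control the loss up to a multiplicative factor. This is too coarse here, because the unnormalized loss has order $n$ while the decision to add a change turns on a difference of order $\log n$. For vector data, Cai et al. (2026) study the computational budget of random projections. For the simpler two-sample problem, Domingo-Enrich et al. (2023) and Choi & Kim (2024) obtain subquadratic kernel tests under conditions on the kernel or the distributions.

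Anonymous (2027) identifies the cubic cost as a limitation. That paper proposes a Monte Carlo approximation in which $N$ random features are evaluated at all observations, and leaves its theory open.

In this paper, we determine the computational cost of DPDCP up to logarithmic factors. Theorem 1 gives a near-linear algorithm whose only loss is a factor $1+\varepsilon$ in the penalty, with no assumption on the data. Theorems 2 and 3 give its statistical guarantees. Theorem 4 shows that its cost is nearly optimal and that $\varepsilon>0$ is necessary. Theorem 5 settles the Monte Carlo question: about $n/\lambda$ shared features are necessary and sufficient, so that scheme remains nearly quadratic.

Two ingredients have close precedents. Examining many features coarsely and a few precisely goes back to Levin (1987), and appears in precision sampling (Andoni et al., 2011) and nested simulation (Giles & Haji-Ali, 2019). Fitting a segment on a subinterval from a fixed multiscale family is the idea of Qian et al. (2023), and is related to seeded intervals (Kovács et al., 2023). Our main new step is a dyadic representation of the loss in which the large estimation errors cancel between competing segmentations. It lets us minimize the loss far more accurately than we estimate it.

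## 2 METHODOLOGY

### 2.1 LEAST-SQUARES CRITERION AND COST MODEL

A *feature family* consists of a probability measure $H$ and measurable functions $Y_i:\theta\mapsto Y_i(\theta)\in[0,1]$, $i=1,\dots,n$. Norms are taken in $L^2(H)$. Three examples matter here.

**(H1)** $\theta=(m,r)$ is uniform on $\{1,\dots,n\}^2$, and $Y_i(\theta)=\mathbb I\{d(X_m,X_i)\le d(X_m,X_r)\}$.

**(H2)** $\theta=(m,t)$, where $m$ is uniform and $t$ is uniform on a given interval $[t_{\min},t_{\max}]$, and $Y_i(\theta)=\mathbb I\{d(X_m,X_i)\le t\}$.

**(K)** For a kernel $k(x,y)=\mathbb E\cos\langle\omega,x-y\rangle$ on $\mathbb R^D$, let $\theta=(\omega,b)$ with $b$ uniform on $[0,2\pi]$, and $Y_i(\theta)=\{1+\cos(\langle\omega,X_i\rangle+b)\}/2$ (Rahimi & Recht, 2007).

We count each draw of $\theta$, each evaluation of $Y_i(\theta)$ and each arithmetic operation as one step. Under (H1), an evaluation is one comparison of two distances.

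Intervals are sets of integers $(s,t]\subset(0,n]$. A segmentation $T$ is a partition into $|T|$ intervals. Write $\bar Y_J$ for the average of $Y_i$ over $J$, and set

$$S(J)=\sum_{i\in J}\|Y_i-\bar Y_J\|^2,\qquad S(T)=\sum_{J\in T}S(J).$$

Under (H1) and (H2), $S(T)/n$ is the DPDCP loss. Under (K), $8\|Y_i-Y_j\|^2=2-2k(X_i,X_j)$, so $8S(T)/n$ is the KCP loss.

A penalty $p$ on the positive integers is *$\lambda$-admissible* if $p(1)\ge\lambda$ and its increments are nonincreasing and at least $\lambda$. Our goal is a segmentation $\widehat T$ with

$$S(\widehat T)+p(|\widehat T|)\le\min_T\big\{S(T)+(1+\varepsilon)\,p(|T|)\big\}.\tag{1}$$

The linear penalty $p(k)=\lambda k$ is admissible. The DPDCP penalty

$$p_0(k)=c_1\log\binom{n-1}{k-1}+c_2k,\qquad c_1\ge0,\ c_2\ge1,$$

is covered as well. Replace its increments $p_0(k+1)-p_0(k)$ by $c_2$ for $k>n/2$. This gives a $c_2$-admissible $p\ge p_0$. One segment has loss at most $n/4$, so a minimizer of $S+(1+\varepsilon)p_0$ has at most $n/4+1$ segments, and there $p=p_0$. Hence (1) for $p$ implies (1) for $p_0$.

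### 2.2 IMPLEMENTATION

Put $\ell=\lfloor\log_2n\rfloor+1$, $q=\lceil320/\varepsilon\rceil$ and $\eta=\varepsilon/(350\ell)$.

**Contrasts.** The algorithm uses the data only to estimate quantities of the form

$$e(I,G)=|I|\,\|\bar Y_I-\bar Y_G\|^2 .$$

Given $\theta$, a *batch mean* is an average of independent copies of $Y_i(\theta)-Y_{i'}(\theta)$, with $i$ uniform on $I$ and $i'$ uniform on $G$.

**Algorithm 1** (estimate of $\|\bar Y_I-\bar Y_G\|^2$ with budget $B=4^R$, $R\ge1$). Let $\kappa=\lceil8\log(2B^2)\rceil$. For each level $j=1,\dots,R$, run $B4^{-j}$ independent trials of the following form.

1. Draw $\theta\sim H$.
2. Draw independent batch means $Z_1,\dots,Z_j$, where $Z_l$ has size $\kappa4^l$. Draw two more, $Z'$ and $Z''$, of size $4^j$.
3. Return $Z'Z''$ if $|Z_j|>2^{-j}$ and $|Z_l|\le2^{-l}$ for all $l<j$. Otherwise return $0$.

Average the trials within each level and add the $R$ averages.

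**Dyadic representation.** An interval is dyadic if it has the form $(a2^j,(a+1)2^j]$. Let $\mathcal D(J)$ be the set of dyadic subintervals of $J$ of length at least two. Let $\mathcal M(J)$ be the set of maximal dyadic subintervals, which partition $J$ into at most $2\ell$ parts. If $I^-$ is the left half of a dyadic $I$, bisecting $I$ lowers the loss by $e(I,I^-)$. Therefore, for every interval $G$,

$$S(J)+e(J,G)=\sum_{i\in J}\|Y_i-\bar Y_G\|^2=\sum_{I\in\mathcal D(J)}e(I,I^-)+\sum_{I\in\mathcal M(J)}e(I,G).\tag{2}$$

Let $\widehat S(J,G)$ be the right side with estimates $\widehat e$ in place of $e$. Each pair of intervals receives one estimate, which is reused wherever the pair occurs. For a segmentation whose segments carry labels $G_J$, put $\widehat S(T)=\sum_{J\in T}\widehat S(J,G_J)$.

**Search graph.** A *core* is a pair $(G,h)$, where $h\in\{1,2,4,\dots\}$ and $G=(a,b]$ has endpoints divisible by $h$ and $0<b-a\le2qh$. We also admit the core $((0,n],1)$.

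The graph has a node for each position $0,\dots,n$ and for each core. It has two kinds of edges:

- $s\to(G,h)$ for $a-h<s\le a$, with weight $\widehat S((s,a],G)+\widehat S(G,G)$;
- $(G,h)\to t$ for $b\le t<b+h$, with weight $\widehat S((b,t],G)$.

No dyadic subinterval of $(s,t]$ straddles $a$ or $b$, since it would contain $(a-h,a]$ or $(b,b+h]$. The two weights therefore add up to $\widehat S((s,t],G)$. The graph is acyclic, and a path from $0$ to $n$ is a labelled segmentation of weight $\widehat S(T)$.

**Algorithm 2** (segmentation).

1. Consider each pair $(I,G)$ occurring in an edge weight. If $|I|\le\eta\lambda$, set $\widehat e(I,G)=0$. Otherwise let $B$ be the least power of four with $B\ge100|I|/(\eta^2\lambda)$. Set $\widehat e(I,G)$ to $|I|$ times the median of $2\lceil20\log n\rceil+1$ independent runs of Algorithm 1.
2. Let $j\le n$ range over $1$ and the numbers $1+\lceil(1+\varepsilon/10)^i\rceil$, $i\ge0$. For each $j$, find a shortest path from $0$ to $n$ with an extra charge of $(1+\varepsilon/2)\{p(j+1)-p(j)\}$ per segment.
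3. Among these paths, return one that minimizes $\widehat S(T)+(1+\varepsilon/2)p(|T|)$.

## 3 THEORETICAL ANALYSIS

All proofs are in Appendix A.1.

### 3.1 Approximation for Arbitrary Data

**Theorem 1** *Let $n\ge2$, $\varepsilon\in[1/n,1]$ and $\lambda\ge1/n$. For every feature family, Algorithm 2 makes*

$$O\!\left(\frac{n\log^7n}{\varepsilon^4\lambda}\right)$$

*feature evaluations, chosen nonadaptively. Its running time is of the same order plus $O(\varepsilon^{-2}n\log^2n)$. With probability at least $1-1/n$ over its own randomness, (1) holds simultaneously for all $\lambda$-admissible penalties.*

*For $p(k)=\lambda k$, on the same event, (1) also holds on every union $W$ of consecutive segments of $\widehat T$, with the minimum taken over segmentations of $W$.*

**Remark 1** Under (H1), the triples to be compared can be drawn before the data are seen. Under (K), a Gaussian or Laplacian feature costs $O(D)$ operations, so KCP takes time $Dn\,\mathrm{polylog}\,n$ for fixed $\varepsilon$ and $\lambda$. No condition on the bandwidth, the spectrum or the distribution is needed.

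**Remark 2** For arbitrary vectors $Y_i\in\mathbb R^D$, prefix sums give every $e(I,G)$ exactly. Steps 2 and 3 then achieve (1) deterministically, in total time $O(D\varepsilon^{-1}n\log n+\varepsilon^{-2}n\log^2n)$.

### 3.2 Oracle Inequality and Recovery of the Change Points

In this subsection the features are (H1) or (H2).

**Assumption 1** *$X_1,\dots,X_n$ are independent random elements of a separable metric space. Their law is constant on each interval $(t_k,t_{k+1}]$, where $0=t_0<\dots<t_{K+1}=n$ are deterministic.*

Let $F_k\in L^2(H)$ be the population distance profile of segment $k$. Its value at an anchor and a radius is the mass that the $k$th law gives to that ball. Put $\mu_i=F_k$ for $t_k<i\le t_{k+1}$, and

$$\mathcal R(T)=\frac1n\sum_{J\in T}\sum_{i\in J}\|\bar Y_J-\mu_i\|^2 .$$

**Theorem 2** *Suppose Assumption 1 holds, and run Algorithm 2 for the penalty $p_0$. Under (H1), take $c_1\ge5/2$, $c_2\ge5$ and $\mathfrak a=5/8$. Under (H2), with $t_{\min}<t_{\max}$ the extreme pairwise distances, take $c_1\ge8$, $c_2\ge30$ and $\mathfrak a=2$. For $y>0$, with probability at least $1-e^{-y}-1/n$,*

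$$\mathcal R(\widehat T)\le3\min_T\Big\{\mathcal R(T)+(1+\varepsilon)\frac{p_0(|T|)}n\Big\}+\frac{6\mathfrak ay}n .$$

**Remark 3** Apart from the factor $1+\varepsilon$, this is the bound that Anonymous (2027) proves for the cubic algorithm.

For $1\le k\le K$, let $\delta_k=\|F_k-F_{k-1}\|$ and $L_k=\min(t_k-t_{k-1},\,t_{k+1}-t_k)$.

**Theorem 3** *Suppose Assumption 1 holds, $\varepsilon\le1/10$, and $p(k)=\lambda k$ with $\lambda\ge2000\log n$. With probability at least $1-2/n$ the following implication holds. If*

$$L_k\delta_k^2\ge2000\lambda\quad\text{for all }k,\tag{3}$$

*then $\widehat T$ has exactly $K$ change points, and they satisfy $|\widehat t_k-t_k|\le15\lambda/\delta_k^2$.*

**Remark 4** The constants do not depend on $K$. For $\lambda\asymp\log n$, the condition and the error have the form known for univariate mean changes (Wang et al., 2020). The proof also covers the exact minimizer with this penalty.

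### 3.3 Lower Bounds and the Monte Carlo Approximation

**Theorem 4** *Consider (H1) and $p(k)=\lambda k$. Suppose a randomized, possibly adaptive algorithm reads at most $Q$ distances and succeeds with probability at least $2/3$ on every $n$-point metric space. There is an absolute constant $c>0$ with the following properties.*

*(a) If success means (1) with $\varepsilon=1/2$, and $4/n\le\lambda\le n/1000$, then $Q\ge cn/\lambda$.*

*(b) If success means exact minimization, $1\le\lambda\le n/10$, and $n$ is odd and large, then $Q\ge cn^2$.*

The Monte Carlo scheme replaces $H$ by the empirical measure of $N$ independent draws from $H$. It makes $Nn$ evaluations. Denote its loss by $S_N$.

**Theorem 5** *(a) There is an absolute constant $C$ such that, if $N\ge Cn\log^3n/(\varepsilon^2\lambda)$ and $p$ is $\lambda$-admissible, a minimizer of $S_N+(1+\varepsilon/2)p$ satisfies (1) with probability at least $1-1/n$.*

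*(b) Let $2000\log n\le\lambda=o(n)$ and $N=o(n/\lambda)$. There are models satisfying Assumption 1, with one change at $\lfloor n/2\rfloor$, for which the following holds under (H1) with probability tending to one: condition (3) is satisfied, but $S_N(T)=0$ for every $T$.*

**Remark 5** In (b), Algorithm 2 finds the change and the Monte Carlo scheme reports none. The signal is carried by rare anchors. Finding one takes many anchors, but recognizing it takes only a few observations. Algorithm 1 exploits this difference.

## 4 CONCLUSION

The DPDCP criterion depends on $n^2$ distances, and its exact minimizer can depend on any one of a constant fraction of them. A fixed relative tolerance in the penalty reduces the requirement to $n/\lambda$ distances, up to logarithms, and the running time to near-linear. The oracle inequality survives, and the change points are recovered. The computational result holds for every criterion built from bounded random features, including KCP with a shift-invariant kernel. Limitations are discussed in Appendix A.2.

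## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## REFERENCES

A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.

Anonymous. Nonparametric multiple change-point detection for random objects. Submitted to ICLR, 2027.

S. Arlot, A. Celisse, and Z. Harchaoui. A kernel multiple change-point algorithm via model selection. *JMLR*, 20(162), 2019.

L. Cai, M. Xu, and Z. Zhou. Distributional change point analysis: high dimensionality, nonstationary dependence, and computational constraints. arXiv:2611.22422, 2026.

A. Celisse, G. Marot, M. Pierre-Jean, and G. Rigaill. New efficient algorithms for multiple change-point detection with reproducing kernels. *Computational Statistics & Data Analysis*, 128, 2018.

I. Choi and I. Kim. Computational-statistical trade-off in kernel two-sample testing with random Fourier features. Preprint, 2024.

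C. Domingo-Enrich, R. Dwivedi, and L. Mackey. Compress then test: powerful kernel testing in near-linear time. *AISTATS*, 2023.

P. Dubey, Y. Chen, and H.-G. Müller. Metric statistics: exploration and inference for random objects with distance profiles. *Annals of Statistics*, 52, 2024.

M. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification*, 7, 2019.

S. Guha, N. Koudas, and K. Shim. Approximation and streaming algorithms for histogram construction problems. *ACM Transactions on Database Systems*, 31, 2006.

R. Killick, P. Fearnhead, and I. Eckley. Optimal detection of changepoints with a linear computational cost. *JASA*, 107, 2012.

S. Kovács, P. Bühlmann, H. Li, and A. Munk. Seeded binary segmentation: a general methodology for fast and optimal changepoint detection. *Biometrika*, 110, 2023.

L. Levin. One-way functions and pseudorandom generators. *Combinatorica*, 7, 1987.

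C. Qian, G. Wang, and C. Zou. Reliever: relieving the burden of costly model fits for changepoint detection. Preprint, 2023.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

D. Wang, Y. Yu, and A. Rinaldo. Univariate mean change point detection: penalization, CUSUM and optimality. *Electronic Journal of Statistics*, 14, 2020.

## A TECHNICAL APPENDICES

### A.1 Proofs

#### A.1.1 Proof of Theorem 1

An admissible penalty satisfies $p(k)\ge\lambda k$. For integers $k\ge2$ and $m\ge1$, concavity gives

$$p(k+1)-p(k)\le\frac{p(k)}{k-1}\le\frac{2p(k)}k,\qquad p(mk)\le2m\,p(k).\tag{4}$$

**Lemma 1** *Let $\Delta=\|\bar Y_I-\bar Y_G\|^2$. Algorithm 1 takes $O(B\log^2B)$ steps, and its output satisfies*

$$\mathbb E(\widehat\Delta-\Delta)^2\le\frac{50\Delta}B+\frac{11}{B^2}.$$

*Proof.* Each of the $R$ levels costs $O(\kappa B)$.

Let $g(\theta)=\bar Y_I(\theta)-\bar Y_G(\theta)$, so that $\Delta=\mathbb Eg^2$. Given $\theta$, consider independent batch means $Z_1,\dots,Z_R$ of the stated sizes. Let $\pi_j(\theta)$ be the probability that $j$ is the first index with $|Z_j|>2^{-j}$. Let $\pi_\infty=1-\sum_{j\le R}\pi_j$. By Hoeffding's inequality,

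$$\mathbb P\big(|Z_l-g|\ge2^{-l-1}\mid\theta\big)\le2e^{-\kappa/8}\le B^{-2}.$$

This has three consequences.

- If $|g|\le2^{-j-1}$, then $\pi_j\le B^{-2}$. Take $l=j$.
- If $|g|>3\cdot2^{-j}$, then $j\ge2$ and $\pi_j\le B^{-2}$. Take $l=j-1$.
- If $|g|>\frac32\,2^{-R}$, then $\pi_\infty\le B^{-2}$. Take $l=R$.

A trial $V_j$ at level $j$ has conditional mean $\pi_jg^2$. Hence

$$0\le\Delta-\mathbb E\widehat\Delta=\mathbb E[\pi_\infty g^2]\le\frac9{4B}.$$

Also $\mathbb E[V_j^2\mid\theta]\le\pi_j(g^2+4^{-j})^2$. When $2^{-j-1}<|g|\le3\cdot2^{-j}$, the quantity $g^2+4^{-j}$ is at most $5g^2$ and at most $10\cdot4^{-j}$. Outside that range $\pi_j\le B^{-2}$. Thus

$$\mathbb EV_j^2\le50\cdot4^{-j}\,\mathbb E[\pi_jg^2]+4B^{-2}.$$

The trials are independent, so

$$\operatorname{Var}\widehat\Delta\le\sum_{j=1}^R\frac{4^j}B\,\mathbb EV_j^2\le\frac{50\Delta}B+\frac{16}{3B^2}.$$

Adding the squared bias proves the claim. ∎

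In the next two lemmas, $W=(0,n]$, or else $p(k)=\lambda k$ and $W$ is any interval. Let $U$ minimize $S+(1+\varepsilon)p$ over segmentations of $W$, and put $u=|U|$.

**Lemma 2** *Some path in the graph has segmentation $U$ and labels satisfying*

$$E:=\sum_{J\in U}e(J,G_J)\le\frac{\varepsilon\,p(u)}{10}.\tag{5}$$

*Proof.* If $u=1$ and $W=(0,n]$, use the core $((0,n],1)$. In all other cases $p(u+2)-p(u)\le4p(u)/u$, by (4) or by linearity.

For $J\in U$, let $h$ be the least power of two with $|J|\le2qh$. Let $G$ be the largest subinterval of $J$ with endpoints divisible by $h$. Then $J$ can be traversed through the core $(G,h)$. If $G=J$, the error $e(J,G)$ is zero. Otherwise $h>1$, so $|J|>qh$, and $J'=J\setminus G$ has fewer than $2|J|/q$ elements.

Cutting $J$ at the endpoints of $G$ adds at most two segments. By convexity of the squared norm, it lowers the loss by at least $e(J',J)$. Optimality of $U$ therefore gives $e(J',J)\le8p(u)/u$. Since $|G|(\bar Y_G-\bar Y_J)=-|J'|(\bar Y_{J'}-\bar Y_J)$,

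$$e(J,G)=\frac{|J|\,|J'|}{|G|^2}\,e(J',J)\le\frac4q\cdot\frac{8p(u)}u .$$

Sum over $J$ and use $q\ge320/\varepsilon$. ∎

**Lemma 3** *Let $U$ carry labels satisfying (5). Let $T$ be a labelled segmentation of $W$ with*

$$\widehat S(T)+(1+0.5\varepsilon)p(|T|)\le\widehat S(U)+(1+0.7\varepsilon)p(u).\tag{6}$$

*Suppose every estimate occurring in (6) satisfies*

$$|\widehat e-e|\le\eta(e+\lambda).\tag{7}$$

*Then $S(T)+p(|T|)\le S(U)+(1+\varepsilon)p(u)$.*

*Proof.* Let $k=\max(|T|,u)$. If $k=1$ the segmentations coincide, so assume $k\ge2$. Write $\mathcal D(T)=\bigcup_{J\in T}\mathcal D(J)$, and define

$$A_T=\sum_{I\in\mathcal D(T)\setminus\mathcal D(U)}e(I,I^-)+\sum_{J\in T}\sum_{I\in\mathcal M(J)}e(I,G_J).$$

Define $A_U$ symmetrically, and define $\widehat A_T,\widehat A_U$ with $\widehat e$ in place of $e$. The terms indexed by $\mathcal D(T)\cap\mathcal D(U)$ cancel exactly, whatever their errors. So (2) gives

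$$S(T)-S(U)\le A_T-A_U+E,\qquad\widehat S(T)-\widehat S(U)=\widehat A_T-\widehat A_U.\tag{8}$$

*The remaining terms are few.* An interval in $\mathcal D(T)\setminus\mathcal D(U)$ straddles a boundary of $U$. Each boundary is straddled by at most $\ell$ dyadic intervals. Thus $A_T$ has at most $3\ell k$ terms, and so does $A_U$. By (7) and $\lambda k\le p(k)$,

$$|\widehat A-A|\le\eta A+3\ell\eta\,p(k)\qquad\text{for }A=A_T\text{ and }A=A_U.\tag{9}$$

*The remaining terms are small.* Refine $U$ as follows. First replace each $J$ by the intervals of $\mathcal M(J)$. Then bisect all intervals of $\mathcal D(U)\setminus\mathcal D(T)$, in order of decreasing length. This family is closed under taking dyadic parents within $\mathcal D(U)$, so each of its intervals is a segment when its turn comes.

The resulting segmentation $U'$ has at most $3\ell k$ segments. By (2), $S(U)-S(U')=A_U-E$. Optimality of $U$, together with (4) and (5), gives

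$$A_U\le E+2p(3\ell k)\le13\ell\,p(k).$$

By (6) and (8), $\widehat A_T\le\widehat A_U+2p(k)$. With (9), this yields

$$(1-\eta)A_T\le(1+\eta)A_U+(2+6\ell\eta)p(k),$$

and hence $A_T\le16\ell\,p(k)$.

*Conclusion.* The two errors in (9) add up to at most

$$35\ell\eta\,p(k)=0.1\varepsilon\,p(k)\le0.1\varepsilon\{p(|T|)+p(u)\}.$$

Combining this with (5), (6) and (8) gives

$$S(T)+(1+0.4\varepsilon)p(|T|)\le S(U)+(1+0.9\varepsilon)p(u).\qquad∎$$

**Proof of Theorem 1.** *Accuracy of the estimates.* If $|I|\le\eta\lambda$, then $e(I,G)\le|I|$ gives (7). Otherwise Lemma 1 and the choice of $B$ give

$$\mathbb E(\widehat\Delta-\Delta)^2\le\frac{\eta^2}4\Big(\Delta+\frac\lambda{|I|}\Big)^2 .$$

A single run therefore violates (7) with probability at most $1/4$. By Hoeffding's inequality, the median violates it with probability at most $n^{-5}$. There are at most $n^4$ pairs of intervals. So (7) holds for all pairs used with probability at least $1-1/n$. This event depends on $p$ only through $\lambda$.

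*Optimization.* By concavity, the affine function

$$p_j(k)=p(j)+\{p(j+1)-p(j)\}(k-j)$$

dominates $p$. Step 2 includes some $j\le u$ with $u-1\le(1+\varepsilon/10)(j-1)$. For this $j$ we have $p_j(u)\le(1+\varepsilon/10)p(u)$. This is trivial if $u=1$ and follows from (4) otherwise.

The $j$th path minimizes $\widehat S+(1+\varepsilon/2)p_j$. Comparing it with the path from Lemma 2 shows that it satisfies (6). The output of step 3 then satisfies (6) too, and Lemma 3 gives (1).

For a linear penalty, the output is a shortest path with a fixed charge per segment. Each of its subpaths between two positions is also shortest. The same argument therefore applies on every $W$.

*Cost.* There are at most $2qn/h$ cores of scale $h$, besides the extra one. A core $(G,h)$ is paired with the intervals of $\mathcal M(G)$ and with dyadic subintervals of the two adjacent cells of length $h$. These intervals have total length at most $2qh+2h\ell$. The pairs $(I,I^-)$ and the extra core contribute $O(n\ell)$. Summing over at most $\ell$ scales,

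$$\sum_{(I,G)}|I|=O\big(n\ell q(q+\ell)\big)=O(n\ell^2/\varepsilon^2).$$

Since $\log B=O(\ell)$, a pair costs $O(|I|\ell^3/(\eta^2\lambda))$ evaluations. The total is $O(n\ell^7/(\varepsilon^4\lambda))$. No draw depends on an earlier evaluation.

There are $O(nq\ell)$ edges and pairs. Tabulate $\sum_{I'\in\mathcal D(I)}\widehat e(I',I'^-)$ for all dyadic $I$. Each edge weight then takes $O(\ell)$ operations. Step 2 solves $O(\ell/\varepsilon)$ shortest-path problems on an acyclic graph. Together these cost $O(n\ell^2/\varepsilon^2)$. ∎

Lemmas 2 and 3 do not use boundedness of the $Y_i$. This and the count of pairs prove Remark 2.

#### A.1.2 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** We use Theorem 3 of Anonymous (2027), for the collection of all segmentations. For the stated constants, it provides an event of probability at least $1-e^{-y}$, common to all penalties, with the following property. For every finite, possibly data-dependent penalty $P(T)\ge p_0(|T|)$, a minimizer $T^\circ$ of $S+P$ satisfies

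$$\mathcal R(T^\circ)\le3\min_T\{\mathcal R(T)+P(T)/n\}+6\mathfrak ay/n .$$

Its proof uses only the minimizing property, so ties are immaterial.

Take $P(\widehat T)=p_0(|\widehat T|)$, and $P(T)=(1+\varepsilon)p_0(|T|)$ for all other $T$. By (1), $\widehat T$ is an exact minimizer of $S+P$. ∎

**Lemma 4** *Let $\xi_i=Y_i-\mu_i$ and $\zeta=20\log n$. Under Assumption 1, with probability at least $1-1/n$, every interval $J$ satisfies $\|\sum_{i\in J}\xi_i\|^2\le\zeta|J|$.*

*Proof.* Fix $J$ and $m$, and condition on $X_m$. The distances $d(X_m,X_i)$, $i\in J\setminus\{m\}$, are independent. Let $\bar F$ be the sum of their distribution functions. Put $s_j=\inf\{t:\bar F(t)\ge j\}$ for integers $1\le j<|J\setminus\{m\}|$.

By monotonicity, the centered count of distances in any $(-\infty,t]$ is bounded in absolute value by one plus the largest absolute centered count over the half-lines $(-\infty,s_j]$ and $(-\infty,s_j)$. There are at most $2n$ of these. The index $m$ contributes at most one more. By Hoeffding's inequality, except with probability $4ne^{-x}$,

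$$\Big|\sum_{i\in J}\xi_i\Big|\le2+\sqrt{|J|x/2}$$

at the anchor $X_m$ and at every radius.

Take $x=\log(4n^5)$ and a union bound over the at most $n^3$ pairs $(J,m)$. The square of the bound is at most $(8+x)|J|\le\zeta|J|$. Integrating against $H$ finishes the proof. ∎

**Proof of Theorem 3.** Work on the events of Theorem 1 and Lemma 4, and assume (3). Let $\widehat\mu_i=\bar Y_J$ for $i\in J\in\widehat T$, and write $\|f\|_Z^2=\sum_{i\in Z}\|f_i\|^2$.

*A local inequality.* Let $W$ consist of $u$ consecutive segments of $\widehat T$. Let $\nu$ be constant on each of $w$ intervals partitioning $W$, with $\nu=\widehat\mu$ outside a set $Z\subset W$. Put $x=\|\widehat\mu-\mu\|_Z$ and $z=\|\nu-\mu\|_Z$. The last assertion of Theorem 1 gives

$$x^2+\lambda u\le z^2+1.1\lambda w+2\sum_{i\in W}\langle\xi_i,\widehat\mu_i-\nu_i\rangle .$$

The difference $\widehat\mu-\nu$ is constant on each of at most $u+w$ intervals. By Lemma 4 and Cauchy–Schwarz, the last term is at most

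$$2\sqrt{\zeta(u+w)}\,(x+z)\le x^2/2+z^2+3\zeta(u+w).$$

Since $\zeta\le\lambda/100$,

$$x^2/2+0.97\lambda u\le2z^2+1.13\lambda w.\tag{10}$$

*No change is missed.* Let $\rho_k=\lceil15\lambda/\delta_k^2\rceil$. As $\delta_k\le1$, condition (3) gives $\rho_k\le L_k/100$. Call $t_k$ missed if no boundary of $\widehat T$ lies at distance less than $\rho_k$ from it.

If $t_k$ is missed, $\widehat\mu$ is constant on $(t_k-\rho_k,t_k+\rho_k]$. This window then contributes at least $\rho_k\delta_k^2/2\ge7.5\lambda$ to the squared error. The windows for different $k$ are disjoint.

Suppose a segment $J\in\widehat T$ contains $m$ missed changes. Its interior contains at most two further changes, one near each endpoint. Apply (10) with $W=Z=J$, $\nu=\mu$ and $w\le m+3$:

$$3.75m\lambda\le\tfrac12\|\widehat\mu-\mu\|_J^2\le(1.13m+2.42)\lambda .$$

It follows that $m=0$, and that

$$\|\widehat\mu-\mu\|_J^2\le5\lambda\qquad\text{for every }J\in\widehat T.\tag{11}$$

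Choose boundaries $\widehat t_k$ with $|\widehat t_k-t_k|\le\rho_k-1\le15\lambda/\delta_k^2$. Set $\widehat t_0=0$ and $\widehat t_{K+1}=n$. These positions are strictly increasing.

*No change is added.* Call the block $(\widehat t_k,\widehat t_{k+1}]$ split if it contains more than one segment of $\widehat T$. Suppose split blocks exist, and take a maximal run of them, with indices $k,\dots,k+m-1$. Let $W$ be their union together with the adjacent block on each side, where one exists. These adjacent blocks are single segments.

Define $\nu=\mu$ on $(t_k,t_{k+m}]$. On the rest of $W$ to the left, let $\nu$ be the value of $\widehat\mu$ on the adjacent left block, and do likewise on the right. Then $w\le m+2$ and $u\ge w+m$. Take

$$Z=\big(\min(t_k,\widehat t_k),\ \max(t_{k+m},\widehat t_{k+m})\big].$$

The adjacent left block covers at least half of $(t_{k-1},t_k]$. By (11), its value $v$ satisfies $\|v-F_{k-1}\|^2\le10\lambda/(t_k-t_{k-1})$. At most $\rho_k$ indices of $Z$ lie at or before $t_k$, so they contribute at most $\lambda/10$ to $z^2$. The right side is symmetric, and hence $z^2\le\lambda/5$.

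Now (10) gives $0.97m\le0.4+0.16(m+2)$, which is false for $m\ge1$. So no block is split, and $\widehat T$ has exactly $K$ change points. ∎

#### A.1.3 Proofs of Theorems 4 and 5

For distinct points under (H1), the $n$ features with $r=m$ are indicators of single points. Together they contribute at most $1/n$ to any $S(T)$.

**Proof of Theorem 4(a).** In the base instance, all distances between distinct points equal $1$. Every feature with $r\ne m$ is constant. The right side of (1) is at most $1/n+1.5\lambda<2\lambda$, so the only valid output has one segment.

Let $a=\lceil\sqrt{28\lambda n}\rceil$, so that $a\le6\sqrt{\lambda n}\le n/4$. Fix $\lfloor n/a\rfloor$ disjoint intervals of length $a$. For two of them, $I$ and $I'$, form an alternative instance by raising all distances between $I$ and $I'$ to $2$. This is still a metric.

Cutting at the endpoints of $I$ and $I'$ gives at most five segments and loss at most $1/n$. So the right side of (1) is now below $8\lambda$.

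The features with $m\in I'$ and $r\notin I\cup\{m\}$ equal the indicator of the complement of $I$. Their total weight is at least $a/(2n)$, and each has one-segment loss at least $a/2$. One segment thus costs at least $a^2/(4n)+\lambda\ge8\lambda$, and is an invalid output.

The algorithm behaves identically on the two instances until it reads a distance between $I$ and $I'$. On the base instance it must therefore read such a distance with probability at least $1/3$. These sets of distances are disjoint for different pairs $\{I,I'\}$. Hence

$$Q\ge\frac13\binom{\lfloor n/a\rfloor}2\ge\frac{cn}\lambda .\qquad∎$$

**Proof of Theorem 4(b).** Write $n=2a+1$. Let $A$ be the first $a$ points, $z$ the middle point and $A'$ the last $a$ points. In the base instance, distances between $A$ and $A'$ equal $2$ and all other nonzero distances equal $1$.

There are $a^2$ features equal to $\mathbb I_{A\cup\{z\}}$ and $a^2$ equal to $\mathbb I_{A'\cup\{z\}}$. The other features with $r\ne m$ are constant. A single cut at $a-j$, with $j\ge0$, has loss

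$$\frac{a^2}{n^2}\cdot\frac{(j+1)a+j(a+1)}{a+j+1}+O(1/n),$$

and the same holds for its mirror image.

Let $T_1$ and $T_2$ cut just before and just after $z$. Their losses are equal, and are $1/4+o(1)$. Every other single cut has loss at least $3/4-o(1)$. With no cut the loss is $(1/8+o(1))n$. A third segment adds a penalty $\lambda\ge1$. So the minimizers are $T_1$ and $T_2$, with a margin bounded away from zero.

Now lower one distance $d(X_i,X_j)$, with $i,j\in A$, to $1/2$. This is still a metric. Only the features $(i,j)$ and $(j,i)$ change, from $\mathbb I_{A\cup\{z\}}$ to $\mathbb I_{\{i,j\}}$. All losses therefore move by $O(1/n)$.

The contribution of each changed feature to $n^2\{S(T_1)-S(T_2)\}$ falls from $a/(a+1)$ to $-4/\{a(a+1)\}$. Hence $T_1$ becomes the unique minimizer. By symmetry, lowering a distance within $A'$ makes $T_2$ the unique minimizer.

On the base instance, one of the two, say $T_1$, is returned with probability at most $1/2$. Each distance within $A$ must then be read with probability at least $1/6$. So $Q\ge\binom a2/6$. ∎

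**Proof of Theorem 5(a).** Let $\widehat e$ be the contrasts computed with the $N$ sampled features. Each $\widehat e(I,G)/|I|$ is an average of $N$ independent variables in $[0,1]$ with mean $e(I,G)/|I|$. By Bernstein's inequality, (7) fails with probability at most $2\exp\{-N\eta^2\lambda/(3n)\}$. For large $C$, it therefore holds for all pairs of intervals with probability at least $1-1/n$.

Label every segment by itself. Then $E=0$, and (2), applied to the sampled features, gives $\widehat S=S_N$. The Monte Carlo minimizer satisfies (6), so Lemma 3 applies. ∎

**Proof of Theorem 5(b).** Let the space be a disjoint union $A\cup A'\cup\{z\}$ with $|A|=|A'|=n$. Distances from $z$ to $A$ equal $1$, and all other nonzero distances equal $2$. Put $\rho=10^4\lambda/n$. Each observation equals $z$ with probability $\rho$. Otherwise it is uniform on $A$ before the change and uniform on $A'$ after it.

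At the anchor $z$ and radius $1$, the two profiles differ by $1-\rho$. This feature arises whenever $X_m=z$ and $X_r\in A$. Since $\rho\to0$ and $n\rho\to\infty$, its weight is $(1/2+o_{\mathbb P}(1))\rho$. Thus $L_1\delta_1^2\ge(2500-o_{\mathbb P}(1))\lambda$, which gives (3).

A sampled feature is constant unless $d(X_m,X_r)<2$. That requires $X_m=X_r$, or that one of the two equals $z$. This has probability at most $2\rho+2/n$. Since $N(2\rho+2/n)\to0$, all $N$ features are constant with probability tending to one. ∎

### A.2 Limitations and Future Work

The results settle the order of growth of the cost. The constants and the power of the logarithm in Theorem 1 are large, and we have run no experiments, so we claim no speedup at practical sample sizes. The best dependence on $\varepsilon$ and $\log n$ is open.

Under (H2), the radius interval is an input, because finding the extreme distances exactly requires reading all of them. Theorems 1 and 3 hold for any interval, such as $[0,\,2\max_id(X_1,X_i)]$, which costs $n-1$ distances. This issue does not arise under (H1).

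Theorem 1 permits data-dependent admissible penalties, but we do not reproduce the slope regression that Anonymous (2027) uses to choose $c_1$ and $c_2$. We also impose no minimum segment length. For $\lambda\ge1$, a minimum length of two comes for free, since merging a singleton with a neighbor raises $S$ by at most one. Larger minimum lengths are not covered.
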